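# Local convergence of the truncated proximal Gauss-Newton method is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract** The proximal Gauss-Newton method for minimizing $\frac12\|F(x)\|^2+J(x)$ is often implemented with full steps and a fixed number $M$ of proximal gradient or FISTA iterations per subproblem. We ask at which minimizers this truncated method converges locally linearly, when $J$ is the $\ell_1$ norm or a nonnegativity constraint. For $M=1$, and for exact subproblem solutions, the answer is a copositivity condition. We prove that for every fixed $M\ge2$ the question is undecidable. No algorithm can even distinguish convergence at a fixed linear rate from instability, for polynomial maps $F$ of a fixed large degree and dimension. The objective is locally strongly convex, and the Jacobian can have condition number arbitrarily close to one. For FISTA with momentum $(k-1)/(k+2)$ and $M\ge3$, undecidability also holds among problems on which both the exact method and the method with $M=1$ converge linearly. The minimizers in our construction have nonzero residual and violate strict complementarity. Under strict complementarity the question is decidable.

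## 1 Introduction

Let $F:\mathbb R^d\to\mathbb R^m$ be smooth and let $J$ be convex. This paper concerns the regularized nonlinear least squares problem

$$\min_{x\in\mathbb R^d}\ f(x)+J(x),\qquad f(x)=\tfrac12\|F(x)\|^2. \tag{$\mathcal P$}$$

With $H(x)=F'(x)^\top F'(x)$, the proximal Gauss-Newton method of Salzo and Villa [16] iterates the map

$$G_\infty(x)=\arg\min_z\ \langle\nabla f(x),z-x\rangle+\tfrac12\|z-x\|_{H(x)}^2+J(z). \tag{1}$$

It converges locally when the Jacobian is injective and the residual is small [3, 16].

Porta, Villa, Viola and Zach [15] extended this result to inexact steps. As they point out, their error criterion is not practical, and their experiments instead stop an inner proximal gradient or FISTA solver after a fixed number $M$ of iterations. A fixed inner budget is known to suffice when a sufficient decrease test is added [11]. For full steps, it is natural to look for the exact condition under which the truncated method converges locally. When $J=0$, local linear convergence is governed by a spectral radius, as in Ostrowski's theorem [14].

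We show that no computable counterpart of this criterion exists, for either type of regularizer tested in [15] and for any $M\ge2$. Truncation is the cause, since the cases $M=1$ and $M=\infty$ have a simple criterion. The result also has a uniform gap: every sufficient condition that can be checked in finite time misses problems on which the method converges at a fixed rate $q<1$.

The closest earlier work is that of Blondel, Bournez, Koiran and Tsitsiklis [2]. They used Hooper's theorem [8] to prove that global stability of saturated linear systems is undecidable, and we start from the same theorem. Undecidability of stability is also known for ReLU feedback loops [9] and polynomial vector fields [10, 17]. Online gradient descent, fed with suitable data, can simulate space-bounded computations [4]. The stability results allow the couplings between variables to be chosen freely. Here the local dynamics is determined by two symmetric positive definite matrices and a coordinate projection, and for $M=1$ and $M=\infty$ symmetry provides a Lyapunov function. Our main task is to show that two inner iterations are enough to produce one-way couplings, while retaining control of every orbit.

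## 2 The truncated algorithm and its convergence analysis

We work under the following assumptions:

$$F \text{ is polynomial with rational coefficients, and } J=\|\cdot\|_1 \text{ or } J \text{ is the indicator of } \mathbb R^d_+; \tag{A1}$$

$$x_*\in\mathbb Q^d \text{ is a local minimizer of } (\mathcal P), \text{ and } F'(x_*) \text{ is injective.} \tag{A2}$$

Fix $M\ge1$ and rational numbers $\beta_1,\dots,\beta_{M-1}\in[0,1)$. Given $x$, set $\gamma=1/\|H(x)\|$, $\tilde z_0=z_0=x$, and

$$z_{k+1}=\operatorname{prox}_{\gamma J}\big(\tilde z_k-\gamma[\nabla f(x)+H(x)(\tilde z_k-x)]\big),\qquad \tilde z_k=z_k+\beta_k(z_k-z_{k-1}). \tag{2}$$

The truncated method iterates $G_M(x)=z_M$. The choice $\beta_k=0$ gives scheme (19) of [15], with the step size written in the proximal map. We call the choice $\beta_k=(k-1)/(k+2)$ FISTA. Note that $G_1$ is a proximal gradient step.

Write $H=H(x_*)$ and $Q=\nabla^2f(x_*)$. Let $C=\{e:\langle\nabla f(x_*),e\rangle+J'(x_*;e)=0\}$ be the critical cone, and let $\Pi_C$ be the projection onto it. The *tangent map* $\mathcal G_M$ is obtained by replacing the first formula in (2) with

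$$z_{k+1}=\Pi_C\big(\tilde z_k-\|H\|^{-1}[Qx+H(\tilde z_k-x)]\big). \tag{3}$$

It is the first order approximation of $G_M$ at $x_*$ (Lemma 1 in Section 4).

**Definition 1** A map $G$ *converges locally with rate* $q\in(0,1)$ if there are $r,\Theta>0$ such that

$$\|G^n(x)-x_*\|\le\Theta q^n\|x-x_*\|\qquad\text{for all } x\in B_r(x_*),\ n\ge0. \tag{4}$$

It *converges locally linearly* if this holds for some $q$. It is *unstable* if, for some $r>0$, there are points of $\operatorname{dom}J$ arbitrarily close to $x_*$ whose orbits leave $B_r(x_*)$.

A Turing machine is *immortal* if it runs forever from some configuration, where the state and the whole infinite tape are arbitrary. Otherwise it is *mortal*. Hooper [8] proved that mortality is undecidable. Our main result is the following.

**Theorem 1** *Fix $M\ge2$, the coefficients $\beta_k$, one of the two regularizers in (A1), and $\varepsilon\in(0,1)$. There are integers $d,m,k_0$, a point $x_*\in\{0,1\}^d$ and a number $q\in(0,1)$ with the following property. From any Turing machine $\mathcal T$ one can compute a map $F:\mathbb R^d\to\mathbb R^m$ of degree at most $k_0$, satisfying (A1)–(A2), such that:*

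*(i) if $\mathcal T$ is mortal, $G_M$ converges locally with rate $q$;*

*(ii) if $\mathcal T$ is immortal, $G_M$ is unstable;*

*(iii) $\|H\|=1$, $H\succeq(1-\varepsilon)I$ and $(1-\varepsilon)I\preceq Q\prec2I$.*

*For FISTA with $M\ge3$, the statement also holds with (iii) replaced by*

*(iii′) $\|H\|=1$ and $0\prec Q\prec2H$.*

By Proposition 4 in Section 3, $G_1$ converges locally linearly under (iii), and both $G_1$ and $G_\infty$ do so under (iii′).

**Corollary 1** *Fix $M\ge2$, the $\beta_k$ and the regularizer. In a sufficiently large fixed dimension the following hold.*

*(a) Local linear convergence of $G_M$ is undecidable under (A1)–(A2), even for quadratic $F$.*

*(b) In case (i) of Theorem 1, the constant $\Theta$ in (4) cannot be bounded by a computable function of the bit size of $F$.*

*(c) For rational $H,Q\succ0$ and a cone $C$ defined by sign constraints, it is undecidable whether all orbits of $\mathcal G_M$ converge to zero.*

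In (c), $\mathcal G_M$ is the truncated method with constant metric $H$ for the strongly convex quadratic program $\min_{x\in C}\frac12\langle x,Qx\rangle$.

The proofs come at the end of the section, after three propositions. The first simulates a machine exactly by a map close to the identity. The second converts mortality into a growth rate. The third realizes the resulting system by an inner loop with symmetric couplings.

We use the functions

$$\operatorname{sat}(a)=\max\{-1,\min\{1,a\}\},\qquad \operatorname{cl}(a,b)=\tfrac12(|a+b|-|a-b|).$$

The second is 1-Lipschitz in each argument and vanishes for $b=0$. For $b\neq0$,

$$\operatorname{cl}(a,b)=|b|\operatorname{sat}(a/b),\qquad \operatorname{cl}(a,|b|)=b\operatorname{sat}(a/b). \tag{5}$$

**Proposition 1** *There are a compact rational box $\mathcal K$, a family of finite sums*

$$V_t(y)=\sum_j o_j\operatorname{sat}(\langle a_j,y\rangle+b_j),\qquad t\in[0,1]^2, \tag{6}$$

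*whose vectors $o_j,a_j$ and scalars $b_j$ are rational affine functions of $t$, and a computable map $\mathcal T\mapsto t(\mathcal T)\in[0,1]^2\cap\mathbb Q^2$, with the following property. For every integer $N\ge4$, the map*

$$T=(1-1/N)\operatorname{Id}+V_{t(\mathcal T)}/N$$

*has a forward orbit contained in $\mathcal K$ if and only if $\mathcal T$ is immortal.*

**Proof** *Step 1: a fixed piecewise affine interpreter.* Consider a device with two bi-infinite binary tapes and a one-bit accumulator. Its finitely many commands are:

- set the accumulator to 1;
- copy a scanned cell to the accumulator, or conversely;
- replace the accumulator by its NAND with a scanned cell;
- move a head by one cell, either unconditionally or only if the accumulator is 1;
- halt if the accumulator is 1.

Pad the alphabet and the state set of $\mathcal T$ to $2^j$ elements, with no transitions on the new elements. This preserves mortality, because an infinite run never scans a new symbol. Every configuration of the device now represents one of $\mathcal T$. The first tape, cut into blocks of length $j$ starting at its head, gives the tape. The $j$ cells starting at the second head give the state.

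A NAND circuit for the transition function can be evaluated on further cells of the second tape. We can therefore compute a word of commands $i_1\cdots i_n$ that, from any configuration, performs one step of $\mathcal T$, or halts if $\mathcal T$ does. Thus $\mathcal T$ is immortal exactly when the device can repeat this word forever from some configuration.

We use the standard encoding of stacks by real numbers [2, 13]. For an alphabet $\{0,\dots,k-1\}$, the maps $\pi_a(s)=(s+2a)/(2k)$ send $[0,1]$ onto disjoint subintervals of $[0,1)$. A half tape $a_1a_2\cdots$ is stored as $\lim_n\pi_{a_1}\cdots\pi_{a_n}(0)$. Conversely, any $s\in[0,1]$ is decoded by removing leading symbols as long as possible and then padding with zeros.

A point $u\in[0,1]^8$ holds the accumulator, four half tapes, a command stack $\tau$, a timer and a history coordinate. For each command $i$, accumulator value and choice of four leading symbols, take the corresponding box, with $\tau\in\pi_i([0,1])$. Omit the box if the command halts there. On each box the command is an invertible affine map, which translates the accumulator and applies compositions of the $\pi_a^{\pm1}$ to the half tapes. Let it also apply $\pi_i^{-1}$ to $\tau$ and add $t_2$ to the timer.

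Add a reset box, on which $\tau$ and the timer equal 1 and are translated to $t_1$ and 0. Number all these disjoint boxes $P_l$, and on $P_l$ apply $\pi_l$ to the history coordinate. This defines invertible affine maps $g_l$ and a piecewise affine map $g$ on $P=\bigcup_lP_l$. Set

$$t(\mathcal T)=\big(\pi_{i_1}\cdots\pi_{i_n}(1),\,1/n\big).$$

The timer forces an orbit in $P$ to visit the reset box, after which it repeats the word. Hence $g$ has a forward orbit in $P$ exactly when $\mathcal T$ is immortal.

Using $\ell_1$ distances and a large integer $\kappa$, extend $g$ to $\mathbb R^8$ coordinatewise by

$$g(u)=\sum_l\operatorname{cl}\big(g_l(u),\ \kappa(1-\kappa\operatorname{dist}(u,P_l))_+\big).$$

Define $g^-$ by the same formula, with $g_l^{-1}$ and the distance of the history coordinate from $\pi_l([0,1])$. Then $g^-\circ g=\operatorname{Id}$ on $P$. Both maps are built from affine operations and absolute values, and $t$ enters only through additive constants.

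*Step 2: a reversible program.* We apply Bennett's method of computing and uncomputing [1]. With $u'\in\mathbb R^8$ and $\alpha\in\mathbb R$, consider the assignments

$$\alpha\mathrel{+}=\operatorname{dist}(u,P)+\|u'\|_1;\qquad u'\mathrel{+}=g(u);\qquad u\mathrel{+}=u'-g^-(u');\qquad u'\mathrel{-}=u.$$

For $u\in P$ they send $(u,0,\alpha)$ to $(g(u),0,\alpha)$. Along a bounded orbit the increments of $\alpha$ tend to zero, so every cluster point of $(u,u')$ has its forward orbit in $P\times\{0\}$. A bounded orbit therefore exists exactly when $\mathcal T$ is immortal.

Replace all constants by multiples of a new register $o$. For each assignment, accumulate its absolute values one after another in scratch registers $s_j$, update the target, and subtract the absolute values again in reverse order. The program then consists of instructions $a\mathrel{\pm}=\ell$ and $a\mathrel{\pm}=|\ell|$, where $\ell$ is a linear form not involving $a$. It defines a map $\mathsf P$ on $\mathbf x=(u,u',\alpha,o,s)$. This map preserves $(o,s)$ whatever their values, and agrees with the original program when $(o,s)=(1,0)$.

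*Step 3: a list that can be read in both directions.* Add registers $r_0,r_1,r_2$, and replace each instruction $a\mathrel{\pm}=|\ell|$ by the block

$$r_1\mathrel{+}=\ell;\quad r_1\mathrel{-}=\ell;\quad a\mathrel{\pm}=r_0;\quad r_2\mathrel{+}=\ell;\quad r_2\mathrel{-}=\ell.$$

In a *nominal* execution the three registers start at zero, the $r_1$ pair raises $r_0$ by $|\ell|$, and the $r_2$ pair lowers it by $|\ell|$. Add a copy $\mathbf x'$ of $\mathbf x$ and form the following list, with vector instructions expanded by coordinates:

(a) $\mathbf x\mathrel{+}=\mathbf x'/2$; $\ \mathbf x'\mathrel{-}=\mathbf x$.

(b) The program, with the blocks above.

(c) $\mathbf x'\mathrel{+}=\mathbf x$; $\ \mathbf x\mathrel{-}=\mathbf x'/2$.

(d) Add each of $r_0,r_1,r_2,\bar o-1,\bar s_j$ to its own check register, where $\bar{\mathbf x}=\mathbf x+\mathbf x'/2$.

A *cycle* reads (b), (c), (d), then the whole list backwards, then (a). Reading (c) forwards and backwards sends $(\mathbf x,\mathbf x')$ to $(-\mathbf x',\mathbf x)$. Reading (a) backwards and forwards is the inverse of this map. So a nominal cycle acts as

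$$(\mathbf x,\mathbf x')\mapsto(\mathsf P(\mathbf x),-\mathsf P'(-\mathbf x')), \tag{7}$$

where $\mathsf P'$ is the effect of reading (b) backwards, and $\mathsf P'(0)=0$. During (d), $\bar{\mathbf x}$ equals the output of (b).

Choose an integer $\varrho$ that bounds all registers during a nominal cycle started with $u\in P$, $o=1$ and all other registers zero. Write instruction number $i$ as the addition of $\epsilon_i\ell_i$ to its target, for $1\le i\le i_0$, with $\epsilon_i=\pm1$. The two instructions of a pair have the same $\ell_i$ and opposite signs. Choose an integer $B$ that bounds every $|\ell_i|$ when all registers lie in $[-\varrho,\varrho]$. Both bounds can be taken independent of $t$.

*Step 4: the vector field.* Set $\Delta=2B+4$, $L=(i_0+1)\Delta$, $R=L+7$, and

$$\chi(p,b)=\tfrac12\big(\operatorname{sat}(p+b)-\operatorname{sat}p\big),\qquad \operatorname{dz}p=p-R\operatorname{sat}(p/R).$$

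The function $\chi$ has the sign of $b$ and vanishes for $|p|\ge|b|+1$. Moreover,

$$\frac1N\sum_{n\in\mathbb Z}\chi(p+n/N,b)=b\qquad\text{for all }p,b. \tag{8}$$

Indeed, the left side vanishes at $b=0$. Its derivative in $b$ is $\#\{n:|p+b+n/N|<1\}/(2N)$, which equals 1 almost everywhere.

Add clock variables $p,w,\zeta$, and define a field $U$ by

$$U_p=\operatorname{sat}w-\operatorname{dz}p,\qquad U_w=-\operatorname{sat}p-\operatorname{dz}w,\qquad U_\zeta=|p|+|w|-\zeta,$$

$$U_{r_0}=\frac{|r_1|-|r_2|}{\Delta},\qquad U_a=\sum_{i\text{ with target }a}\epsilon_i\,\chi(p-i\Delta,\ell_i)\quad\text{for every other register } a.$$

Let $\mathcal K$ be the box where $|p|,|w|\le R+1$, $R-1\le\zeta\le2R+2$, and all registers lie in $[-\varrho,\varrho]$. On a compact box, affine functions and their absolute values are linear combinations of saturations. Hence $\operatorname{Id}+U$ agrees on $\mathcal K$ with a family (6), and $T=\operatorname{Id}+U/N$ there.

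*Step 5: an orbit in $\mathcal K$ implies immortality.* Along such an orbit, $p$ and $w$ change by at most $2/N\le1/2$ per step. The quantity $\delta=\big|\zeta-|p|-|w|\big|$ satisfies $\delta_{n+1}\le(1-1/N)\delta_n+4/N$. Since $\zeta\ge R-1$, eventually $|p|+|w|\ge L+1$.

From then on, $|p|\le L$ implies $|w|\ge1$. So $w$ cannot change sign as $p$ enters or traverses $[-L,L]$, and $p$ crosses the whole interval in steps of exactly $\pm1/N$. Nor can $p$ stay above $L$: otherwise $w$ would eventually remain at most $-1$, giving $U_p\le-1$. The same applies below $-L$. Thus $p$ sweeps back and forth across $[-L,L]$ forever.

Instruction $i$ acts only in the slot $|p-i\Delta|<B+1$, and these slots are disjoint. By (8), it is executed exactly whenever $\ell_i$ is constant in its slot. This is automatic if $\ell_i$ does not involve $r_0$. In particular, each pair restores $r_1$ or $r_2$, so these registers have constant values outside their pairs. Their check registers are bounded, so these values are zero.

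During a pair, the register concerned therefore equals $\pm(S_n-S_{n-\Delta N})$, where $S_n$ moves monotonically from 0 to $\ell$. Its absolute values sum to $\Delta N|\ell|$, so $r_0$ changes by exactly the nominal amount. Each block restores $r_0$, and its check register forces it to be zero between blocks.

The execution is therefore nominal. By (7) and the remaining checks, $\mathsf P$ has a bounded orbit with $(o,s)=(1,0)$. Hence $\mathcal T$ is immortal.

*Step 6: the converse.* Let $u$ have its $g$-orbit in $P$. Start with this $u$, with $o=1$ and all other registers zero, with $w=\zeta=R$, and with $p$ between the slots of (a) and (b). Iterate $\operatorname{Id}+U/N$.

The square $[-R-1,R+1]^2$ is invariant for $(p,w)$. The convex function $\mathcal E=\int_0^p\operatorname{sat}+\int_0^w\operatorname{sat}$ does not decrease in a step starting in $[-R,R]^2$, because the step is orthogonal to its gradient. After a step starting outside $[-R,R]^2$, we have $\mathcal E\ge R-1$. Hence $|p|+|w|\ge\mathcal E\ge R-1$ at all times. It follows that $\zeta$ stays in its range and that $p$ sweeps as in Step 5.

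By induction over the slots, every register moves monotonically between consecutive nominal values. So the orbit stays in $\mathcal K$. □

Let $\operatorname{pen}(y)$ be the sum, over the inequalities defining $\mathcal K$, of their violations truncated at 1. Since $\min\{1,a_+\}=\frac12(1+\operatorname{sat}(2a-1))$, this is a combination of saturations. Append to $y$ a coordinate $\xi$, and append to $V_t$ the component $1+\operatorname{sat}(2\xi-1)+\operatorname{pen}(y)$. We keep the notation $y,o_j,a_j,b_j,T$ for the extended objects, with $t=t(\mathcal T)$.

For $0<\eta\le1/(2N)$ and $\lambda=(1+\eta)(1-1/N)$, consider the positively homogeneous system

$$\begin{aligned}
c^+&=-c+\eta\operatorname{cl}(2\xi-c,h),\\
h^+&=-\tfrac12h+\tfrac3{2N}\operatorname{cl}(Nc,Nc)-\eta\operatorname{cl}(2\xi-c,c),\\
y^+&=-\lambda y-\tfrac{1+\eta}N\textstyle\sum_jo_j\operatorname{cl}(\langle a_j,y\rangle+b_jc,\,h).
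\end{aligned} \tag{9}$$

**Proposition 2** *If $\mathcal T$ is immortal, there is $y_0\in\mathcal K\times\{0\}$ such that the orbit of $(1,1,y_0)$ under (9) has $|c_n|=(1+\eta)^n$.*

*If $\mathcal T$ is mortal, then $|c_{n+1}/c_n|\to1-\eta$ along every orbit for which $|c_{n+1}|\ge\frac34|c_n|>0$ and $y_n/c_n$ is bounded.*

**Proof** Put $\hat y=y/c$, $\hat\xi=\xi/c$ and $\rho=1-\eta\operatorname{sat}(2\hat\xi-1)$. If $h=|c|>0$, then (5) gives

$$c^+=-\rho c,\qquad h^+=|c^+|,\qquad \hat y^+=\hat T(\hat y):=\frac{1+\eta}{\rho}\,T(\hat y).$$

For $\hat\xi\le0$ we have $\rho=1+\eta$ and $\hat T=T$. The first claim thus follows from Proposition 1.

For general $h$, comparison with the state $(c,|c|,y)$ gives

$$\big|h^+-|c^+|\big|\le(\tfrac12+\eta)\big|h-|c|\big|.$$

As $\frac12+\eta<\frac34$, the orbits in the second claim satisfy $h_n/|c_n|\to1$. Hence $|c_{n+1}/c_n|-\rho_n\to0$ and $\hat y_{n+1}-\hat T(\hat y_n)\to0$. The set $\Omega$ of cluster points of $(\hat y_n)$ is therefore compact, with $\hat T(\Omega)=\Omega$.

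Under $\hat T$ the set $\{\hat\xi\ge1\}$ is invariant, and

$$\hat\xi^+\ge\hat\xi+\big(|\hat\xi|+\operatorname{pen}(\hat y)\big)/N\qquad\text{if }\hat\xi\le1.$$

Suppose that $\min_\Omega\hat\xi<1$. Then any preimage in $\Omega$ of a minimizer is again a minimizer, and it lies in $\mathcal K\times\{0\}$. This gives arbitrarily long orbit segments of $T$ in $\mathcal K\times\{0\}$, and by compactness an infinite one, contrary to mortality. So $\hat\xi\ge1$ on $\Omega$, and $\rho_n\to1-\eta$. □

We now turn to the inner loop. A *reduced loop* is specified by symmetric matrices $K,\hat Q$ and a finite sum

$$\mathcal N(W)=\sum_j\omega_j|\langle\mathsf e_j,W\rangle|\,\mathsf e_j .$$

Its *mass* is $\sum_j|\omega_j|\|\mathsf e_j\|^2$. It maps $X$ to $\mathcal R(X)=Z_M$, where $\tilde Z_0=Z_0=X$ and

$$W_{k+1}=X-\hat QX+K(\tilde Z_k-X),\quad Z_{k+1}=W_{k+1}+\mathcal N(W_{k+1}),\quad \tilde Z_k=Z_k+\beta_k(Z_k-Z_{k-1}). \tag{10}$$

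Define polynomials by $\phi_0=0$, $\phi_1=1$ and

$$\phi_{k+1}(\theta)=1+\theta\big((1+\beta_k)\phi_k(\theta)-\beta_k\phi_{k-1}(\theta)\big).$$

If $\mathcal N$ vanishes at $W_1,\dots,W_{k-1}$, then $W_k=A_kX$, where $A_k=I-\phi_k(K)\hat Q$.

Call a rational $\theta\in(0,1)$ *admissible* if $\phi:=\phi_M(\theta)>1$ and $\phi_k(\theta)\ne\phi$ for $k<M$. This requires $M\ge2$. With $\mathbf 1=(1,1)^\top$, put

$$K_0=\operatorname{diag}(0,\theta),\qquad D=\operatorname{diag}(1,\phi),\qquad Q_\lambda=D^{-1}+\frac{\lambda}{1+\phi}\mathbf 1\mathbf 1^\top .$$

**Proposition 3** *Let $\theta$ be admissible and let $\nu>0$. There is $\eta\in(0,1)$ such that from any $\mathcal T$ one can compute a rational reduced loop with the following properties. Its dimension and number of terms do not depend on $\mathcal T$, its mass is less than $\nu$, and $K=\bigoplus_iK_0$, $\hat Q=\bigoplus_iQ_{\lambda_i}$ with $\lambda_i\in(0,1]$. Moreover:*

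*(a) if $\mathcal T$ is mortal, $\limsup_n\|\mathcal R^n(X)\|^{1/n}\le1-\eta$ for every $X$;*

*(b) if $\mathcal T$ is immortal, $\|\mathcal R^n(X)\|/(1+\eta)^n$ stays between two positive constants for some $X$.*

**Proof** *Step 1: reading and writing.* Assign a block $X_i\in\mathbb R^2$ to each scalar variable $i$ of (9). Take $\lambda_c=1$, $\lambda_h=\frac12$, and $\lambda_i=\lambda$ for the coordinates of $y$. The *value* of block $i$ is $[X]_i=\mathbf 1^\top X_i$, and we write $c=[X]_c$.

On block $i$ the matrix $A_M$ is nonsymmetric and has rank one:

$$I-DQ_{\lambda_i}=-\lambda_i\,v\mathbf 1^\top,\qquad v=(1,\phi)^\top/(1+\phi).$$

Define vectors supported on block $i$ by

$$\mathsf r_i=\frac{1+\phi}{\lambda_i(\phi-1)}(1,-1)^\top,\qquad \mathsf w_i=\frac1{\phi-1}(\phi,-1)^\top .$$

They satisfy

$$\langle\mathsf r_i,A_MX\rangle=[X]_i,\qquad[\mathsf r_i]_i=0,\qquad\langle\mathsf w_i,A_MX\rangle=0,\qquad[\mathsf w_i]_i=1. \tag{11}$$

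Thus, at the last inner step, $\mathsf r_i$ reads a value without changing it, and $\mathsf w_i$ changes a value without reading it. At the earlier steps, if $X_c=cv$, then

$$\langle\mathsf w_c,A_kX\rangle=-\frac{2(\phi-\phi_k(\theta))}{\phi^2-1}\,c,\qquad1\le k<M, \tag{12}$$

and the coefficient of $c$ is nonzero.

*Step 2: switching off the earlier steps.* We use the signal (12) to linearize the absolute values, in the spirit of dither [19]. Let $\mathsf p=\Lambda\mathsf w_c$, with $\Lambda$ to be chosen. For a vector $\mathsf a$, set

$$\mathcal C_{\mathsf a}(W)=\frac16\sum_\pm\Big(|\langle2\mathsf a\pm\mathsf p,W\rangle|(2\mathsf a\pm\mathsf p)-|\langle\mathsf a\pm2\mathsf p,W\rangle|(\mathsf a\pm2\mathsf p)\Big).$$

With $\tau=\langle\mathsf a,W\rangle$ and $\sigma=\langle\mathsf p,W\rangle$, expansion gives

$$\mathcal C_{\mathsf a}(W)=\psi(\tau,\sigma)\,\mathsf a+\tfrac13\big(\operatorname{cl}(2\tau,\sigma)-2\operatorname{cl}(\tau,2\sigma)\big)\mathsf p,$$

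where $3\psi=\max\{4|\tau|,2|\sigma|\}-\max\{|\tau|,2|\sigma|\}$. The function $\psi$ is Lipschitz in $\tau$, uniformly in $\sigma$, and

$$\mathcal C_{\mathsf a}(W)=|\tau|\,\mathsf a\ \text{ if }\sigma=0,\qquad\mathcal C_{\mathsf a}(W)=0\ \text{ if }|\sigma|\ge2|\tau|. \tag{13}$$

For $s>0$, let $S$ multiply block $i$ by $s_i$, where $s_c=s^2$, $s_h=s$, and $s_i=1$ on the $y$-blocks. For a linear form $\ell$ with coefficients $\ell_j$, write $\mathsf r(\ell)=\sum_j\ell_j\mathsf r_j$. To each term $\omega\operatorname{cl}(\ell,\ell')$ in the equation for variable $i$ in (9), associate

$$\frac{\omega}{2s_i^2}\,S^2(\mathcal C_{\mathsf a_+}-\mathcal C_{\mathsf a_-}),\qquad \mathsf a_\pm=\mathsf r(\ell)\pm\mathsf r(\ell')+\mathsf w_i .$$

Let $\tilde{\mathcal N}$ be the sum of these maps. We study (10) with $\tilde{\mathcal N}$ in place of $\mathcal N$.

Since $S$ commutes with $K$ and $\hat Q$, the substitution $X=SX'$ turns this iteration into a reduced loop. Its terms have weights $\pm\omega/12$ and vectors $S\mathsf e/s_i$, where $\mathsf e$ is one of $2\mathsf a\pm\mathsf p$, $\mathsf a\pm2\mathsf p$ with $\mathsf a\in\{\mathsf a_+,\mathsf a_-\}$.

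*Step 3: a triangular limit.* We choose the constants in the order $N,\Lambda,s,\eta$. All estimates are uniform in $t\in[0,1]^2$.

For fixed $N$ and $\Lambda$, let first $\eta\to0$ and then $s\to0$. The two terms of weight $\pm\eta$ disappear. In a term of the $y$-equation, $S\mathsf e/s_i$ and $S^2\mathsf e/s_i^2$ tend to the $y$-part of $\mathsf e$. In the remaining term of the $h$-equation, $\mathsf e$ has no $y$-part, and these vectors tend to its $h$-part. The limits are bounded independently of $N$ and $\Lambda$, and the weights are $O(1/N)$. Fix $N\ge4$ so that the limiting mass is less than $\nu/2$.

In each surviving term, $\mathsf a_+$ and $\mathsf a_-$ have the same surviving part. In the limit of $\tilde{\mathcal N}$, this part is multiplied by $\frac\omega2(\psi(\tau_+,\sigma)-\psi(\tau_-,\sigma))$, where $\tau_+-\tau_-=2\langle\mathsf r(\ell'),W\rangle$. So the limiting nonlinearity has zero $c$-part, $h$-part $O(\|W_c\|)$ and $y$-part $O(\|W_h\|)$, with constants independent of $\Lambda$.

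Use $\ell_1$ norms in the rest of this proof, so that $A_M$ has norm $\lambda_i$ on block $i$. Induction over the inner steps gives $\kappa_1\ge1$, independent of $\Lambda$, such that the limiting map satisfies

$$X_c^+=-cv,\qquad\|X_h^+\|\le\tfrac12\|X_h\|+\kappa_1\|X_c\|,$$

$$\|X_y^+\|\le(1-\tfrac1N)\|X_y\|+\kappa_1(\|X_c\|+\|X_h\|).$$

By (12), there are $\epsilon_0\in(0,1]$ and $\kappa_0>0$ such that $\|X_c-cv\|\le\epsilon_0|c|$ implies $|\langle\mathsf w_c,A_kX\rangle|\ge\kappa_0|c|$ for $1\le k<M$. Take $R_0$ at least as large as both $4N(\kappa_1+4\kappa_1^2)$ and $4\kappa_1+\max_{\mathcal K}\|y\|$, and define

$$\mathcal B(X)=\frac{\|X_c-cv\|}{\epsilon_0}+\frac{\|X_y\|+4\kappa_1\|X_h\|}{R_0},\qquad\Gamma=\{X:\mathcal B(X)\le|c|\}.$$

Then $\mathcal B+|c|$ is a norm, and the limiting map satisfies

$$|c^+|=|c|,\qquad\mathcal B^+\le(1-\tfrac1N)\mathcal B+\tfrac1{4N}|c|. \tag{14}$$

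*Step 4: exact simulation and control of all orbits.* The cone $\Gamma$ does not depend on $\Lambda$. We can therefore fix an integer $\Lambda$ such that

$$|\langle\mathsf p,A_kX\rangle|\ge2|\langle\mathsf a_\pm,A_kX\rangle|$$

for all $X\in\Gamma$, all terms, $1\le k<M$ and $\eta\le1/(2N)$. By (13) and induction, for $X\in\Gamma$ the nonlinearity vanishes at the first $M-1$ steps. At the last step $\sigma=0$, by (11). Equations (11) and (13) then show that each term adds exactly $\omega\operatorname{cl}(\ell,\ell')$ to the value of block $i$ and changes no other value. Hence, on $\Gamma$, the values obey (9) exactly, for all $s$ and $\eta$.

Now fix a small rational $s$, and then a small rational $\eta\le1/(2N)$. Choose them so that the mass is less than $\nu$, and so that the map differs from the limiting map by at most $1/(8N)$ on the unit sphere, both measured in the norm $\mathcal B+|c|$. By homogeneity and (14),

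$$|c^+|\ge|c|-\tfrac1{8N}(\mathcal B+|c|),\qquad\mathcal B^+\le(1-\tfrac7{8N})\mathcal B+\tfrac3{8N}|c|.$$

On $\Gamma$ we obtain $\mathcal B^+\le(1-\frac1{2N})|c|$ and $|c^+|\ge(1-\frac1{4N})|c|$, so $\Gamma$ is invariant. Outside $\Gamma$ we obtain $\mathcal B^+\le(1-\frac1{2N})\mathcal B$.

An orbit that never enters $\Gamma$ thus decays with factor $1-\frac1{2N}\le1-\eta$. A nonzero orbit in $\Gamma$ has norm comparable to $|c_n|$, and its values satisfy the conditions on orbits in the second part of Proposition 2. This proves (a).

For (b), take the point $(1,1,y_0)$ of Proposition 2 and let each block be the corresponding value times $v$. This point lies in $\Gamma$ by the choice of $R_0$. □

We can now prove the main result.

**Proof (Theorem 1)** *Step 1: the choice of $\theta$ and $\nu$.* For $k\ge1$ the polynomial $\phi_k$ has degree $k-1$ and $\phi_k(0)=1$. Also $\phi_M'(0)\ge1$. So all sufficiently small rational $\theta>0$ are admissible.

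For $\lambda\in[0,1]$, the Cauchy-Schwarz inequality gives $D^{-1}\preceq Q_\lambda\preceq2D^{-1}$. The upper bound is attained only along $v$, if at all. Consequently

$$Q_\lambda\prec2\operatorname{diag}(1,b)\qquad\text{whenever } b>1/\phi .$$

For (iii), take $\theta$ small and $b=1$. For (iii′), Lemma 3 provides an admissible $\theta$ with $(1-\theta)\phi>1$, and we take $b=1-\theta$. In both cases the pairs $(I-K_0,Q_\lambda)$ satisfy strictly the inequalities required of $(H,Q)$. Fix a rational $\nu\in(0,1)$ so small that the same holds for

$$\big(I-(1+\nu)K_0,\ (1+\nu)Q_\lambda-\nu I\big),\qquad\lambda\in[0,1]. \tag{15}$$

Apply Proposition 3.

*Step 2: from the reduced loop to the tangent map.* The matrix $\nu I-\sum_j|\omega_j|\mathsf e_j\mathsf e_j^\top$ is positive definite. By Lemma 4 it is a sum of rational matrices $\mathsf e\mathsf e^\top$. Add each such $\mathsf e$ to $\mathcal N$ twice, with weights $\frac12$ and $-\frac12$. This leaves $\mathcal N$ unchanged and makes $\sum_j|\omega_j|\mathsf e_j\mathsf e_j^\top=\nu I$.

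Write $2|\omega_j|/(1+\nu)=\sum_{l=1}^4\alpha_{jl}^2$ with rational $\alpha_{jl}\ge0$. Let $E_1$ be the matrix with rows $\operatorname{sgn}(\omega_j)\alpha_{jl}\mathsf e_j^\top$. Then

$$E_1^\top E_1=\frac{2\nu}{1+\nu}I,\qquad E_1^\top|E_1W|=\frac2{1+\nu}\mathcal N(W).$$

Choose a rational $E_2$ with $E_2^\top E_2=\frac{1-\nu}{1+\nu}I$. Let $d_1,d_2$ be the numbers of rows of $E_1,E_2$, which do not depend on $\mathcal T$. Stack the two matrices into $E$, and set $d=d_1+d_2$ and $C=\mathbb R_+^{d_1}\times\mathbb R^{d_2}$. Since $a_+=(a+|a|)/2$,

$$E^\top E=I,\qquad(1+\nu)E^\top\Pi_C(EW)=W+\mathcal N(W).$$

Define

$$H=I-(1+\nu)EKE^\top,\qquad Q=I-(1+\nu)E(I-\hat Q)E^\top .$$

On the range of $E$ these matrices have the blocks (15), and on its orthogonal complement they equal the identity. So they satisfy (iii), respectively (iii′).

With $X=E^\top x$ and $Z_k=E^\top z_k$, iteration (3) reads $z_{k+1}=(1+\nu)\Pi_C(EW_{k+1})$, and the $Z_k$ obey (10). Hence

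$$E^\top\mathcal G_M(x)=\mathcal R(E^\top x),\qquad\|\mathcal G_M(x)\|=O(\|E^\top x\|).$$

Therefore $\mathcal G_M$ inherits properties (a) and (b) of Proposition 3. In (b) the orbit can be taken in $C$, by discarding its first point.

*Step 3: the residual map.* Put $x_*=(0,\mathbf 1)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$, where $\mathbf 1$ now denotes a vector of ones of any length. Let $g_*=0$ for the constraint and $g_*=-\mathbf 1$ for the $\ell_1$ norm. If $\nabla f(x_*)=g_*$ and $\nabla^2f(x_*)=Q$, then $x_*$ is a local minimizer with critical cone $C$.

For a small rational $a>0$, Lemma 4 gives rational vectors with

$$Q-a^2I=\sum_{j=1}^{4d}v_jv_j^\top,\qquad H-a^2I-a^2(Q-a^2I)=\sum_{j=1}^{4d}u_ju_j^\top .$$

Near $s=0$, define a plane curve by

$$\Psi(s)=\sqrt{1+s^2}\,(\cos\vartheta(s),\sin\vartheta(s)),\qquad\vartheta(s)=\int_0^s\frac{\sqrt{a^2(1+r^2)-r^2}}{1+r^2}\,dr .$$

It is analytic, has rational Taylor coefficients, and satisfies $\|\Psi\|^2=1+s^2$ and $\|\Psi'\|=a$. Consider the map with $m=17d$ components

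$$\hat F(x_*+e)=\Big(ae+g_*/a,\ \ \big(\Psi(\langle v_j,e\rangle)\big)_j,\ \ \big(\cos\langle u_j,e\rangle,\sin\langle u_j,e\rangle\big)_j\Big).$$

Near $x_*$ it satisfies $\hat F'^\top\hat F'=H$ and $\nabla\frac12\|\hat F\|^2=g_*+Qe$ identically.

Since $\|I-H\|,\|I-Q\|\le1$, the map $\mathcal G_M$ has a Lipschitz constant $\kappa$ depending only on $M$. Choose $k_0\ge2$ with $(1+\eta)^{k_0}\ge\kappa+1$, and let $F$ be the Taylor polynomial of $\hat F$ of degree $k_0$ at $x_*$. Then (A1)–(A2) hold. By Lemma 1 there is $\kappa_2>0$ such that, for small $e$,

$$\|G_M(x_*+e)-x_*-\mathcal G_M(e)\|\le\kappa_2\|e\|^{k_0}. \tag{16}$$

If $\mathcal T$ is mortal, Lemma 2 gives (i) with $q=1-\eta/2$.

*Step 4: instability.* We use the accuracy of (16) in the manner of Grenier's instability argument [7]. Let $\mathcal T$ be immortal. Take an orbit $(\bar e_n)$ of $\mathcal G_M$ in $C$, scaled so that

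$$\mu(1+\eta)^n\le\|\bar e_n\|\le(1+\eta)^n$$

for some $\mu>0$. For small $\delta>0$ the point $x_*+\delta\bar e_0$ lies in $\operatorname{dom}J$. Let $x_*+e_n$ be its orbit under $G_M$, and put $\delta_n=\delta(1+\eta)^n$.

Set $\kappa_3=2^{k_0}\kappa_2$. Fix $\delta_*>0$ such that $\kappa_3\delta_*^{k_0-1}\le\mu/2$ and (16) holds for $\|e\|\le2\delta_*$. We claim that

$$\|e_n-\delta\bar e_n\|\le\kappa_3\delta_n^{k_0}\qquad\text{as long as }\delta_n\le\delta_* .$$

This holds for $n=0$. If it holds for $n$, then $\|e_n\|\le2\delta_n$, so the next error is at most $(\kappa+1)\kappa_3\delta_n^{k_0}\le\kappa_3\delta_{n+1}^{k_0}$.

At the last $n$ with $\delta_n\le\delta_*$ we obtain $\|e_n\|\ge\mu\delta_n/2\ge\mu\delta_*/4$. This bound does not depend on $\delta$, which proves (ii). □

**Proof (Corollary 1)** Part (c) follows from Step 2 of the preceding proof and Hooper's theorem.

For (a), take a rational $L$ with $L^\top L=H$, and set

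$$F(x_*+e)=\big(Le+LH^{-1}g_*,\ 1+\tfrac12\langle e,(Q-H)e\rangle\big).$$

This quadratic map yields the same $H$, $Q$ and $C$, and hence the same tangent map. By Lemmas 1 and 2, $G_M$ converges locally linearly exactly when $\mathcal T$ is mortal.

For (b), suppose that a computable bound $\bar\Theta$ exists, and compute $n\ge1$ with $\bar\Theta q^n\le\frac12$. Consider the statement that $\|\mathcal G_M^n(e)\|\le\frac12\|e\|$ for all $e$. It is true for mortal $\mathcal T$ by Lemma 2, and false for immortal $\mathcal T$. It is also decidable, since the first order theory of the real field is decidable [18]. This contradicts Hooper's theorem. □

## 3 Decidable cases

We now show that Theorem 1 needs both $2\le M<\infty$ and the failure of strict complementarity. Here strict complementarity means that $C$ is a subspace. The proof for $M=1$ and $M=\infty$ adapts the two-step energy function for symmetric networks [6, 12].

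**Proposition 4** *Assume (A1)–(A2).*

*(a) Let $M=1$ and $B=\|H\|I$, or let $M=\infty$ and $B=H$. Then $G_M$ converges locally linearly if and only if*

$$\mathcal E(x,z):=\|z-x\|_B^2+2\langle Qx,z\rangle>0\qquad\text{for all }(x,z)\in (C\times C)\setminus\{0\}.$$

*In particular, it does so if $0\prec Q\prec2B$.*

*(b) If $C$ is a subspace, then $\mathcal G_M$ is linear for every $M$, and $G_M$ converges locally linearly if and only if $\mathcal G_M$ has spectral radius less than one.*

*Both criteria are decidable.*

**Proof** In (a) we have $\mathcal G_M(x)=\arg\min_{z\in C}\mathcal E(x,z)$. Since $C$ is a cone, the minimizer satisfies $\langle B(z-x)+Qx,z\rangle=0$. Thus

$$\mathcal E(x,\mathcal G_M(x))=\|x\|_B^2-\|\mathcal G_M(x)\|_B^2 .$$

If the condition holds, compactness gives $q_0<1$ with $\|\mathcal G_M(x)\|_B\le q_0\|x\|_B$ on $C$. As $\mathcal G_M$ takes values in $C$, Lemmas 1 and 2 give local linear convergence.

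If the condition fails, there is $x_0\in C\setminus\{0\}$ whose $\mathcal G_M$-orbit satisfies $\mathcal E(x_0,x_1)\le0$. By minimality and symmetry,

$$\mathcal E(x_n,x_{n+1})\le\mathcal E(x_n,x_{n-1})=\mathcal E(x_{n-1},x_n).$$

So $\|x_n\|_B$ never decreases, and Lemma 2 excludes local linear convergence. The last assertion of (a) follows from the identity

$$2\mathcal E(x,z)=\langle z+x,Q(z+x)\rangle+\langle z-x,(2B-Q)(z-x)\rangle .$$

Part (b) follows from Lemmas 1 and 2, because $\Pi_C$ is then linear. Both criteria are first order statements over the reals with algebraic data, so they are decidable [18]. □

We have not estimated the constants in Theorem 1. The construction makes $d$ and $k_0$ large and $q$ close to one. The theorem concerns full steps, and it makes no claim about versions with a line search.

## 4 Auxiliary results

This section contains four elementary lemmas used above. For the exact method we set

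$$\mathcal G_\infty(x)=\arg\min_{z\in C}\ \langle Qx,z\rangle+\tfrac12\|z-x\|_H^2 .$$

**Lemma 1** *Under (A1)–(A2), $G_M(x_*+e)=x_*+\mathcal G_M(e)+O(\|e\|^2)$ for $1\le M\le\infty$. For finite $M$ and $j\ge2$, the remainder is $O(\|e\|^j)$ if*

$$H(x_*+e)=H+O(\|e\|^{j-1}),\qquad\nabla f(x_*+e)=\nabla f(x_*)+Qe+O(\|e\|^j).$$

**Proof** A check in each coordinate shows that, for small $e$ and for $\gamma$ near $1/\|H\|$,

$$\operatorname{prox}_{\gamma J}(x_*-\gamma\nabla f(x_*)+e)=x_*+\Pi_C(e). \tag{17}$$

For finite $M$, the claims follow by induction over the inner steps, because $\Pi_C$ is nonexpansive.

For $M=\infty$, put $x=x_*+e$ and $z=G_\infty(x)$. Strong convexity of (1) gives $z-x_*=O(\|e\|)$. The point $z$ is fixed by the inner proximal gradient step. By (17), $z-x_*$ therefore minimizes $\langle\nabla f(x)-\nabla f(x_*),\cdot\,\rangle+\frac12\|\cdot-e\|_{H(x)}^2$ over $C$. Strong convexity now gives $z-x_*=\mathcal G_\infty(e)+O(\|e\|^2)$. □

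**Lemma 2** *Let $\mathcal G$ be Lipschitz and positively homogeneous, and let $G(x_*+e)=x_*+\mathcal G(e)+o(\|e\|)$. If $\limsup_n\|\mathcal G^n(e)\|^{1/n}\le q_0<1$ for all $e$, then $G$ converges locally with every rate $q\in(q_0,1)$. Conversely, (4) implies $\|\mathcal G^n(e)\|\le\Theta q^n\|e\|$ for all $e$ and $n$.*

**Proof** For each fixed $n$ we have $G^n(x_*+e)=x_*+\mathcal G^n(e)+o(\|e\|)$. The converse statement follows by scaling.

For the direct statement, fix $q_1\in(q_0,q)$. Every unit vector $e$ has some $n\ge1$ with $\|\mathcal G^n(e)\|<q_1^n$. By compactness, we can take $n\le n_0$ with $n_0$ independent of $e$. Hence every $x$ near $x_*$ has some $n\in\{1,\dots,n_0\}$ with $\|G^n(x)-x_*\|\le q^n\|x-x_*\|$. Within such a stretch the error grows by at most a fixed factor. Concatenating the stretches gives (4). □

The next lemma expresses the overshoot of accelerated polynomial iterations, familiar from semi-iterative methods [5].

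**Lemma 3** *For FISTA with $M\ge3$, the inequality $(1-\theta)\phi_M(\theta)>1$ holds on an open subinterval of $(0,1)$.*

**Proof** Since $\beta_1=0$, induction gives $1-(1-s^2)\phi_k(s^2)=s^{k+1}u_{k-1}(s)$, where

$$u_0=1,\qquad u_1=s,\qquad u_k=(1+\beta_k)s\,u_{k-1}-\beta_ku_{k-2}\quad(k\ge2).$$

Note that $u_k(1)=1$. We claim that $u_k$ has a largest zero $s_k$ in $[0,1)$ and that $u_{k-1}(s_k)>0$. This is clear for $k=1$. If it holds for $k$, then $u_{k+1}(s_k)=-\beta_{k+1}u_{k-1}(s_k)<0$. So $s_{k+1}$ exists and exceeds $s_k$, whence $u_k(s_{k+1})>0$.

In particular $u_{M-1}(s_{M-2})<0$, and the lemma follows by continuity. □

**Lemma 4** *For a rational positive definite $n\times n$ matrix $A$, one can compute $4n$ rational vectors $v_j$ with $A=\sum_jv_jv_j^\top$.*

**Proof** Compute an $LDL^\top$ factorization. By Lagrange's theorem, each pivot is a sum of four rational squares. □
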